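\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[mathscr]{eucal}
\usepackage[margin=3.0cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}

\newcommand{\Geom}{\mathbf{Geom}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\KL}{\mathrm D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Singular Values of Random Contingency Tables]{Singular Values of Random Contingency Tables with Arbitrary Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

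\begin{abstract}
Let $X$ be uniformly distributed on the $m\times n$ non-negative integer matrices with arbitrary prescribed positive row and column sums, of total $N$. We prove that, with probability at least $1-\eps$ and for all $t>0$ at once, the number of singular values of $X$ above $t$ is predicted by the Dyson equation of the independent geometric matrix with the same mean. The error is a factor $1\pm\eps$ in the count and in $t$, plus $L(1+(m+n)/t^2)$, where $L$ is polynomial in $\log N$ and $1/\eps$. At the further cost $L\sqrt{m+n}$, the mean can be replaced by Barvinok's typical table. For square tables with $\log N=n^{o(1)}$ whose rescaled margins converge to positive finite functions, we deduce the limiting singular value distribution without any tameness assumption. For the two-valued margins of Dittmer, Lyu and Pak, we show that the number of outlying singular values undergoes two phase transitions.
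\end{abstract}

\maketitle

\section{Introduction.}
A contingency table records how two classifications of a population overlap. Let $\mathbf r=(r_1\geq\dots\geq r_m)$ and $\mathbf c=(c_1\geq\dots\geq c_n)$ be vectors of positive integers with the same sum $N$. We write $\mathscr M(\mathbf r,\mathbf c)$ for the set of non-negative integer matrices with row sums $\mathbf r$ and column sums $\mathbf c$, and $X$ for a uniformly random element of this set.

The maximum entropy principle of Good \cite{Good} and Barvinok \cite{Barvinok} suggests that $X$ resembles a matrix of independent geometric variables. When all margins equal $Cn$, Wu \cite{Wu} confirmed this for the singular values, which follow a quarter-circle law, and asked what happens for non-uniform margins. In that case the entries may have very different orders of magnitude. The singular values then live on several scales, and the largest scales may contain only a vanishing fraction of them. In this paper we count singular values for arbitrary margins, with an error that is relative to the count.

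\subsection{Notations.}
\begin{enumerate}
\item $K$ denotes an absolute constant that may change from line to line. In Sections 2--4, the constants in $O(\cdot)$ and $\ll$ are also absolute. We put $\ell=1+\log(N+1)$.
\item $\Geom(u)$ is the geometric law on $\{0,1,\dots\}$ with mean $u$. Its variance is $u(1+u)$. Relative entropy is denoted by $\KL(\cdot\|\cdot)$, and
\begin{equation}\label{d}
d(u,v):=\KL(\Geom(u)\|\Geom(v))=\int_u^v\frac{w-u}{w(1+w)}\,dw.
\end{equation}
\item A \emph{line} is a row or a column. A \emph{rectangle} is a set of cells $R=I\times J$. It has $|I|+|J|$ lines, and $A_R$ is the restriction of a matrix $A$ to it. Cells are written $e=(i,j)$.
\item Let $\zeta(\theta)=1/(\mathrm e^\theta-1)$. A matrix has \emph{potential form} if its entries are $\zeta(a_i+b_j)$ with all $a_i+b_j>0$. The \emph{typical table} $Z=(z_{ij})$ is the unique matrix of potential form with margins $\mathbf r,\mathbf c$; see \cite{Barvinok}.
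\item $\cN(A,t)$ is the number of singular values of $A$ larger than $t$, and $n_+(H)$ is the number of positive eigenvalues of a symmetric matrix $H$. With $\cH(A)=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ we have $\cN(A,t)=n_+(\cH(A)-t)$. We use freely that
\[
\cN(A+B,s+t)\leq\cN(A,s)+\cN(B,t),\qquad \cN(A,t)\leq t^{-2}\|A\|_{\HS}^2 .
\]
\end{enumerate}

\subsection{Setup and Statements of the Main Results.}
The usual comparison of $X$ with independent entries loses a factor $N^{O(m+n)}$, which hides anything that happens in a small part of the table. Our first result is that a subtable only has to pay for its own lines.

\begin{Th}[Local Transference]\label{local}
For all margins and every rectangle $R=I\times J$ there is a matrix $(\zeta(a_i+b_j))$ on $R$, with $a_i+b_j\geq 1/(2N)$, such that the matrix $Y'$ of independent geometric variables with these means satisfies
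\[
\PP(X_R=A)\leq\prod_{i\in I}\mathrm e(r_i+1)\prod_{j\in J}\mathrm e(c_j+1)\cdot\PP(Y'=A)\qquad\text{for all }A.
\]
\end{Th}

Next we describe the prediction for the singular values. Given a positive $m\times n$ matrix $M$, put $S_{ij}=M_{ij}(1+M_{ij})$. For $\operatorname{Im}w>0$, the \emph{Dyson equation}
\begin{equation}\label{dyson}
-\frac1{g_i}=w+\sum_{j}S_{ij}g'_j,\qquad -\frac1{g'_j}=w+\sum_iS_{ij}g_i
\end{equation}
has a unique solution in the upper half-plane \cite{HRS,AEK}. Moreover $\sum_ig_i+\sum_jg_j'=\int(u-w)^{-1}\nu(du)$ for a symmetric measure $\nu$ of mass $m+n$. We set
\[
\cN_M(t)=\nu((t,\infty)).
\]
The following is our main result.

\begin{Th}[Singular Values for Arbitrary Margins]\label{main}
There is an absolute constant $K$ with the following property. Take any margins, let $0<\eps<1/2$ and $L=(\ell/\eps)^K$, and let either
\begin{enumerate}
\item $M=\E X$ and $\cE(t)=1+(m+n)/t^2$, or
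\item $M=Z$ and $\cE(t)=\sqrt{m+n}+(m+n)/t^2$.
\end{enumerate}
Let $Y$ have independent entries $Y_{ij}\sim\Geom(M_{ij})$, and let $A$ be one of $X$, $X-M$, $Y-M$. With probability at least $1-\eps$, for all $t>0$,
\begin{equation}\label{law}
\begin{split}
\cN(A,t)&\leq(1+\eps)\,\cN_M((1-\eps)t)+L\,\cE(t),\\
\cN(A,t)&\geq(1-\eps)\,\cN_M((1+\eps)t)-L\,\cE(t).
\end{split}
\end{equation}
\end{Th}

\begin{Rem}\label{weights}
If $N$ is polynomial in $m+n$ and $\eps$ is fixed, the additive error in the first case is polylogarithmic at every level $t\geq\sqrt{m+n}$. The theorem also holds with weights $\omega_x\in[1/N,1]$ on the lines: replace $A$ by $A^\omega=(\omega_iA_{ij}\omega_j)$ and $S_{ij}$ by $\omega_i^2\omega_j^2S_{ij}$. We prove it in this form. Up to a scalar, this includes the matrix $(X_{ij}/\sqrt{r_ic_j})$, whose singular values are the canonical correlations of the table.
\end{Rem}

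We give two applications. For a bounded kernel $w\geq0$ on $(0,1)^2$, let $\mu_w$ be the classical limiting singular value law for independent entries with variance profile $w$. Its moment of order $2p$ is $\sum_T\int\prod_{uv\in T}w(x_u,x_v)\,dx$. Here $T$ runs over rooted plane trees with $p$ edges, and $u$ is the endpoint of the edge $uv$ at even distance from the root.

\begin{Th}[Limiting Empirical Singular Value Distribution]\label{bulk}
Let $m=n\to\infty$ and $\log N=n^{o(1)}$. Suppose that $r_{\lceil nx\rceil}/n\to r(x)$ and $c_{\lceil nx\rceil}/n\to c(x)$ for almost every $x\in(0,1)$, with limits in $(0,\infty)$.
\begin{enumerate}
\item Up to null sets, there is a unique kernel $z(x,y)=\zeta(a(x)+b(y))$, with $a,b\geq0$ finite and measurable, such that
\begin{equation}\label{kkt}
\begin{split}
\textstyle\int_0^1z(x,y)\,dy&\leq r(x),\quad\text{with equality where }a(x)>0,\\
\textstyle\int_0^1z(x,y)\,dx&\leq c(y),\quad\text{with equality where }b(y)>0.
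\end{split}
\end{equation}
\item The kernel $w_u=z(1+z)\mathbf 1_{(u,1)^2}$ is bounded for $u>0$, and $\mu_{w_u}$ tends to a probability measure $\mu$ as $u\downarrow0$. The empirical singular value distributions of $X/\sqrt n$ and of $(X-\E X)/\sqrt n$ converge to $\mu$ weakly in probability.
\end{enumerate}
\end{Th}

The functions $r$ and $c$ need not be bounded or integrable, and their integrals need not agree. The inequalities in \eqref{kkt} allow for mass that condenses on $o(n)$ lines.

The second application concerns the margins of Dittmer, Lyu and Pak \cite{DLP}. Fix $C>0$, $B>1$ and $0<\delta<1$, and let $k=\lfloor n^\delta\rfloor$. The table has $k+n$ rows and $k+n$ columns. On each side, the first $k$ lines have sum $\lfloor BCn\rfloor$ and the others have sum $\lfloor Cn\rfloor$. Put
\[
B_c=1+\sqrt{1+1/C},\qquad \sigma_0^2=C(1+C),\qquad \sigma_1^2=C_1(1+C_1),
\]
where $C_1=C\min(B,B_c)$. Let $B_*\in(1,2)$ solve $B_*C(1+B_*C)=2\sigma_0^2$; thus $B_*<B_c$. By Theorem \ref{bulk} applied at size $k+n$, the limiting distribution is, for every $B$, the quarter-circle law with edge at $2\sigma_0\sqrt n$. The dependence on $B$ appears beyond this edge. For $E>2\sigma_0$ let
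\[
g(E)=\frac{E-\sqrt{E^2-4\sigma_0^2}}{2\sigma_0^2},\qquad \phi(E)=E-\sigma_1^2g(E),
\]
and let $\mathsf S$ have the semicircle law on $[-2,2]$.

\begin{Th}[Two Different Margins]\label{two}
Fix $E>2\sigma_0$. As $n\to\infty$, the ratio $\cN(X,E\sqrt n)/k$ converges in probability to
\begin{enumerate}
\item $0$, if $B\leq B_*$;
\item $2$ for $E<E_*$ and $0$ for $E>E_*$, where $E_*=\sigma_1^2/\sqrt{\sigma_1^2-\sigma_0^2}$, if $B_*<B<B_c$;
\item $2\,\PP(\sigma_1\mathsf S/\sqrt2>\phi(E))$, if $B=B_c$ and $\delta>1/2$;
\item $1$, if $B>B_c$.
\end{enumerate}
In the last case, for every $x>0$, we have in probability
\[
\frac1k\,\cN\Big(X,\;x\,C(B-B_c)\frac n{\sqrt k}\Big)\longrightarrow\PP(|\mathsf S|>x).
\]
\end{Th}

So about $2k$ singular values leave the bulk at $B_*$. At $B_c$ half of these outliers disappear, and the other half form a second quarter circle on a larger scale.

\subsection{Comparison with known literature and open problems.}
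The quarter-circle law for uniform margins is due to Chatterjee, Diaconis and Sly \cite{CDS} for doubly stochastic matrices, and to Wu \cite{Wu} for tables. The closest earlier result is that of Lyu and Mukherjee \cite{LM}. They find the limiting singular value distribution for \emph{tame} margins, meaning that all entries of $Z$ lie in a fixed compact subinterval of $(0,\infty)$, and they allow other base measures. Theorem \ref{bulk} removes tameness for uniform tables. Theorem \ref{main} also resolves groups of $o(n)$ singular values, which a limiting distribution cannot detect. The threshold $B_c$ was found for the entries in \cite{DLP}. The threshold $B_*$ is of the type discovered by Baik, Ben Arous and P\'ech\'e \cite{BBP}.

When $R$ is the whole table, Theorem \ref{local} is the bound of Br\"and\'en, Leake and Pak \cite{BLP}, which sharpened that of Barvinok \cite{Barvinok}. Our proof applies their capacity inequality to a partial coefficient. Transference principles for the whole table under other weights appear in \cite{LM,DuanLP}. Coupling entries one at a time, and conditioning on a bad event to obtain concentration, are ideas of Marton \cite{Marton}. For independent entries we rely on \cite{BBvH,BvH}.

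The proof of Theorem \ref{main} has three steps. For each level $t$ we rescale the lines so that the variances in every line sum to at most one. Theorem \ref{local} then gives a coupling of the rescaled table with independent entries, up to an error of small norm plus one of small rank. Finally we show that such errors hardly change the count at level $t$.

Several questions remain open. Theorem \ref{main} does not locate the largest $L$ singular values, and it loses precision for sparse tables through the term $(m+n)/t^2$. We do not know whether $\log N$ can be replaced by $\log(m+n)$, or whether the error of the first case holds with $M=Z$. A positive answer to the last question would remove the restriction $\delta>1/2$ at $B=B_c$.

\section{Proof of Theorem \ref{local}.}
For an integer $N'\geq N$ let
\[
F(x,y)=\prod_{i,j}\sum_{u=0}^{N'}x_i^uy_j^{N'-u}.
\]
The coefficient of $\prod_ix_i^{r_i}\prod_jy_j^{mN'-c_j}$ in $F$ is $\#\mathscr M(\mathbf r,\mathbf c)$. The polynomial $F$ is denormalized Lorentzian, and this class is closed under extracting coefficients \cite{BH,BLP}. We need only the following consequences.

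\begin{Th}[{\cite[Section 4 and Theorem 5.10]{BLP}}]\label{blp}
Let $p$ be a non-zero polynomial obtained from $F$ by taking the coefficient of a monomial in some of the variables.
\begin{enumerate}
\item If two variables remain, the coefficients of $p$ form a log-concave sequence without internal zeros.
\item If the variables $w_1,\dots,w_k$ remain, with degrees $d_1,\dots,d_k$, then every positive coefficient $p_\alpha$ satisfies
\[
\inf_{w>0}\frac{p(w)}{w^\alpha}\leq p_\alpha\prod_{s=2}^k\mathrm e\big(1+\min(\alpha_s,d_s-\alpha_s)\big).
\]
\end{enumerate}
\end{Th}

\begin{proof}[Proof of Theorem \ref{local}]
Write $\Lambda=\prod_I\mathrm e(r_i+1)\prod_J\mathrm e(c_j+1)$. Let $p$ be the coefficient of $\prod_{i\notin I}x_i^{r_i}\prod_{j\notin J}y_j^{mN'-c_j}$ in $F$, and let $\alpha$ be the remaining part of the exponent of $\prod_ix_i^{r_i}\prod_jy_j^{mN'-c_j}$. The factor omitted in Theorem \ref{blp}(2) is at least $2\mathrm e$. Hence at some point $x_i=\mathrm e^{-a_i}$, $y_j=\mathrm e^{b_j}$ we have
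\begin{equation}\label{cap}
\frac{p(x,y)}{(x,y)^\alpha}\leq\frac{2\Lambda}{3\mathrm e}\,\#\mathscr M(\mathbf r,\mathbf c).
\end{equation}
The left side is a sum over all matrices with entries in $\{0,\dots,N'\}$ whose lines outside $I$ and $J$ have the correct sums. Each matrix has weight
\[
\exp\Big(-\sum_{i\in I}a_i(\text{sum of row }i-r_i)-\sum_{j\in J}b_j(\text{sum of column }j-c_j)\Big).
\]
Fix a possible value $A$ of $X_R$. Keep only the matrices whose part outside $R$ completes $A$ to an element of $\mathscr M(\mathbf r,\mathbf c)$. Their part $A'$ inside $R$ is arbitrary, and their weight is $\exp(-\sum_R\theta_e(A'_e-A_e))$, where $\theta_{ij}=a_i+b_j$. Thus \eqref{cap} gives
\begin{equation}\label{trunc}
\PP(X_R=A)\leq\frac{2\Lambda}{3\mathrm e}\prod_{e\in R}\frac{\mathrm e^{-\theta_eA_e}}{\sum_{u=0}^{N'}\mathrm e^{-\theta_eu}}.
\end{equation}

It remains to remove the truncation. If $\theta_e<0$, summing \eqref{trunc} over the possible values $A$ yields $1\leq\Lambda(N+1)\mathrm e^{\theta_e(N'-N)}$. So for large $N'$ all $\theta_e\geq-1/(2N)$. Add $1/N$ to each $a_i$, and call the new exponents $\theta'_e\geq1/(2N)$. Since $\sum_RA_e\leq N$, the product of the numerators in \eqref{trunc} decreases by a factor at most $\mathrm e$. Each denominator is at least
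\[
\sum_{u=0}^{N'}\mathrm e^{-\theta'_eu}\geq\frac{1-\mathrm e^{-N'/(2N)}}{1-\mathrm e^{-\theta'_e}}.
\]
For large $N'$ we have $(1-\mathrm e^{-N'/(2N)})^{-mn}\leq3/2$, and the theorem follows.
\end{proof}

\begin{Cor}\label{entropy}
Let $Y$ have independent entries $\Geom(M_{ij})$.
\begin{enumerate}
\item If $M=\E X$, if $R$ has $k$ lines, and if $z'$ is the matrix of means in Theorem \ref{local}, then $\KL(X_R\|Y_R)+\sum_Rd(M_e,z'_e)\leq k\ell$.
\item If $M=Z$, then $\sum_ed(\E X_e,z_e)\leq\KL(X\|Y)\leq(m+n)\ell$.
\end{enumerate}
\end{Cor}
\begin{proof}
The log-likelihood ratio of two matrices of independent geometric variables is an affine function of the entries. If $\E Y=\E X$, it follows that
\begin{equation}\label{pyth}
\KL(X_R\|Y')=\KL(X_R\|Y_R)+\KL(Y_R\|Y')
\end{equation}
for every such matrix $Y'$ on $R$. For the $Y'$ of Theorem \ref{local} the left side is at most $k\ell$. This proves (1), and \eqref{pyth} also gives the first inequality of (2).

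If $M=Z$ and $R$ is the whole table, the log-likelihood ratio of $Y$ and the $Y'$ of Theorem \ref{local} is an affine function of the margins. Since $Z$ has margins $\mathbf r,\mathbf c$, identity \eqref{pyth} holds again. This gives the second inequality.
\end{proof}

\begin{Lemma}\label{tails}
The matrices $\E X$ and $Z$ have entries in $(0,N]$ and are non-increasing along rows and columns. For integers $u\geq1$,
\[
\PP\big(X_e\geq3u(1+\E X_e)\big)\leq\mathrm e^{-u}.
\]
Moreover, after deleting $O(\ell^{3/2}\sqrt{m+n})$ suitable lines, $\E X_e\leq32(1+z_e)$ in all remaining cells.
\end{Lemma}
\begin{proof}
Every cell is positive in some table, so $\E X_e>0$. The line sums of $Z$ are decreasing functions of the potentials, so $Z$ is monotone.

For $\E X$, let $i<i'$ and condition on all other rows. This fixes $s_j=X_{ij}+X_{i'j}$ for all $j$. Each of the two rows is uniform among the integer vectors $0\leq x\leq s$ with its prescribed sum $r$. Its $j$th entry equals $u\in[0,s_j]$ with probability proportional to $f(r-u)$, where $f$ is the coefficient sequence of $\prod_{j'\neq j}(1+q+\dots+q^{s_{j'}})$. This sequence is log-concave without internal zeros. So the law increases with $r$ in the likelihood ratio order, and $\E X_{ij}\geq\E X_{i'j}$. Columns are symmetric.

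The number of tables with $X_{ij}\geq v$ equals the number of tables whose $i$th row sum and $j$th column sum are both reduced by $v$. By Theorem \ref{blp}(1), $v\mapsto\PP(X_e\geq v)$ is log-concave. Hence $\PP(X_e\geq uv)\leq\PP(X_e\geq v)^u$. Taking $v=\lceil\mathrm e\,\E X_e\rceil$ and using Markov's inequality gives the tail bound.

Finally, normalize the potentials of $Z$ so that $\min a_i=\min b_j$. This number is at least $1/(4N)$, because $z_{11}\leq N$. Group the rows according to $\lfloor\log_2\min(a_i,1)\rfloor$, and the columns likewise. There are $O(\ell)$ groups. We have
\begin{equation}\label{zeta}
1\leq(1+\zeta(\theta))\min(\theta,1)\leq2,
\end{equation}
so $1+z_e$ varies by a factor at most $4$ on a product of two groups. Delete the first $\lceil\sqrt{(m+n)\ell}\,\rceil$ lines of every group. Suppose that $\E X_e>32(1+z_e)$ in a remaining cell. By monotonicity, more than $(m+n)\ell$ cells then satisfy $\E X_e>8(1+z_e)$. For each of them, restricting the integral \eqref{d} to $[1+z_e,2+2z_e]$ gives $d(\E X_e,z_e)\geq1$. This contradicts Corollary \ref{entropy}(2).
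\end{proof}

\section{Coupling with Independent Entries.}
We isolate the properties of $X$ that the rest of the proof uses.

\begin{Def}\label{geometric}
Let $m,n\leq N$ and $0\leq\Gamma\leq2N$. Let $M$ be an $m\times n$ matrix with entries in $(0,N]$, non-increasing along rows and columns, and let $Y$ have independent entries $\Geom(M_e)$. A random non-negative integer matrix $X$ is \emph{$(M,\Gamma)$-geometric} if the following hold.
\begin{enumerate}
\item $\PP(X_e\geq100u(1+M_e))\leq\mathrm e^{-u}$ for all cells and all integers $u\geq1$.
\item $\KL(X_R\|Y_R)\leq\ell(k+\Gamma)$ for every rectangle $R$ with $k$ lines.
\item Every rectangle $R$ with $k$ lines carries a matrix $z'=(\zeta(a_i+b_j))$ with $a_i+b_j\geq1/(2N)$ and $\sum_Rd(M_e,z'_e)\leq\ell(k+\Gamma)$.
\end{enumerate}
\end{Def}

\begin{Th}\label{general}
Let $X$ be $(M,\Gamma)$-geometric and let $\omega_x\in[1/N,1]$ be weights. Let $\eps$ and $L$ be as in Theorem \ref{main}, and define $\cN_M$ with the weighted variances of Remark \ref{weights}. With probability at least $1-\eps$, the bounds \eqref{law} hold for all $t>0$, for both $A=X^\omega$ and $A=(X-M)^\omega$, with
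\[
\cE(t)=1+\sqrt\Gamma+(m+n+\Gamma)/t^2 .
\]
\end{Th}

The proof occupies this section and the next. We may assume that $\eps$ is less than a small absolute constant. Put
\[
\kappa=1/32,\qquad c_0=\eps^6/256,\qquad\eta=10^{-5}\eps^7,\qquad t_0=(\ell/\eps)^{K_1},
\]
where $K_1$ is a sufficiently large absolute constant. We write $O^*(U)$ for a quantity bounded by $(\ell/\eps)^KU$. If $t_0>N$, the theorem is trivial with $L\geq t_0$. So we assume $t_0\leq N$; in particular $N$ and $\ell$ are large. Until the last step, fix $t\in[t_0,N^3]$ and write $\cE=\cE(t)$ and $\sigma_e^2=M_e(1+M_e)$.

\begin{Lemma}[Scaling]\label{scaling}
There are numbers $v_x\in[N^{-6},\kappa\omega_x^2/t]$, one for each line, such that the matrix $s_{ij}=v_iv_j\sigma_{ij}^2$ has all line sums at most $1$. The sum equals $1$ in every line with $v_x<\kappa\omega_x^2/t$.
\end{Lemma}
\begin{proof}
Minimize $\sum_{i,j}v_iv_j\sigma_{ij}^2-\sum_x\log v_x$ over $0<v_x\leq\kappa\omega_x^2/t$. The minimum is attained, since the function tends to infinity when some $v_x\to0$. The first order conditions are the assertions about line sums. A line with sum $1$ has $v_x\geq1/(2N^3)$, and any other line has $v_x=\kappa\omega_x^2/t\geq N^{-6}$.
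\end{proof}

Call a line \emph{heavy} if $v_x<\kappa\omega_x^2/t$, and \emph{light} otherwise. Divide the rows into $O(\ell)$ \emph{classes} according to $\lfloor\log_2v_x\rfloor$, and do the same for the columns. Let $\pi(x)=1,2,\dots$ be the position of a line in its class, in the original order. If $i'\leq i$ are in the same class, monotonicity of $M$ gives $s_{i'j}\geq s_{ij}/2$. Summing over $i'$, and arguing likewise for columns, we obtain
\begin{equation}\label{position}
s_{ij}\leq\frac2{\max(\pi(i),\pi(j))}.
\end{equation}

Put $\rho=\lceil t_0^2+\sqrt\Gamma\rceil$ and discard all lines with $\pi(x)\leq\rho$. Their number is $O(\ell\rho)=O^*(\cE)$. We may assume that some rows and some columns are retained, since otherwise all counts are $O^*(\cE)$. For a matrix $A$, let $\widetilde A=(\sqrt{v_iv_j}A_{ij})$ on the retained cells. Let $\Delta$ be the diagonal matrix with entries $tv_x/\omega_x^2$ on the retained lines. Then $0\leq\Delta\leq\kappa$, and its entries equal $\kappa$ on the light lines. By Sylvester's law of inertia and interlacing, for $\theta>0$,
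\begin{equation}\label{inertia}
\cN(A^\omega,\theta t)=n_+(\cH(\widetilde A)-\theta\Delta)+O^*(\cE).
\end{equation}

Let $R_q$ be the rectangle of retained cells with $\pi(i),\pi(j)\leq2^q\rho$. Here $q$ runs from $1$ to the first value with $2^q\rho\geq N$, and $R_0=\emptyset$. The rectangle $R_q$ has $k_q\ll\ell2^q\rho$ lines. On the \emph{shell} $R_q\setminus R_{q-1}$, inequality \eqref{position} gives $s_e\leq\bar s_q:=4/(2^q\rho)$. Note that $\bar s_q\geq2/N$ and
\begin{equation}\label{shells}
\sum_q\bar s_q\,\ell(k_q+\Gamma)\ll\ell^3+\ell\Gamma/\rho=O^*(\cE).
\end{equation}
This is where locality matters: a shell with larger variances has a smaller entropy cost.

\begin{Lemma}[The Mean]\label{mean}
We have $\cN(\widetilde M,\eta/4)=O^*(\cE)$.
\end{Lemma}
\begin{proof}
Fix $q$ and take $z'=(\zeta(a_i+b_j))$ on $R_q$ from Definition \ref{geometric}(3). Shift the potentials so that $\min b_j=0$; then $a_i\geq1/(2N)$. Cover $[1/(2N),20\log N]$ by $O(\ell)$ consecutive intervals $[a,a+\min(a,1)/4)$, followed by a last, unbounded interval. Split the rows of $R_q$ into $O(\ell^2)$ \emph{bundles}, according to their class, the interval containing $a_i$, and whether $\pi(i)\leq2^{q-1}\rho$. The part of the shell in one bundle is a rectangle.

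Consider a bundle with $v_i\in[v,2v)$ and with left endpoint $a$. For each column of this rectangle define $u_j>0$ by $vv_ju_j(1+u_j)=\bar s_q$. Then $u_j\geq1/N$, and $M_{ij}\leq u_j$ on the rectangle. Put
\[
z''_{ij}=u_j\ \text{ if }\zeta(a+b_j)\geq2u_j,\qquad z''_{ij}=z'_{ij}\ \text{ otherwise}.
\]
The first case does not occur for the unbounded interval. Since $|(\log\zeta)'|=1+\zeta$, inequality \eqref{zeta} shows that in the first case $z'_{ij}\geq\zeta(a+b_j)/2\geq u_j\geq M_{ij}$. So in both cases $z''_e\leq2u_j$ and $d(M_e,z''_e)\leq d(M_e,z'_e)$. By \eqref{d},
\[
v_iv_j(M_e-z''_e)^2\leq2vv_j\cdot8u_j(1+u_j)\,d(M_e,z''_e)\leq16\bar s_q\,d(M_e,z'_e).
\]
Define $z''$ in this way on all bundles of all shells. By \eqref{shells}, $\|\widetilde M-\widetilde{z''}\|_{\HS}^2=O^*(\cE)$.

For a bounded interval, the function $\theta\mapsto\zeta(\theta+b_j)$ is analytic and bounded by $4N$ on the disc $|\theta-a|\leq\min(a,1)/2$. The points $a_i$ lie in the disc of half this radius. By Taylor expansion, each column of $z''$ on the bundle is within $N^{-10}$ of a polynomial in $a_i$ of degree $O(\ell)$. For the unbounded interval it is within $N^{-10}$ of zero. There are $O(\ell^3)$ bundles in all, so $\widetilde{z''}$ is within $N^{-9}$ in norm of a matrix of rank $O(\ell^4)$. The lemma follows.
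\end{proof}

Now we truncate. Let $T_e=\lceil100\lceil50\log N\rceil(1+M_e)\rceil$, so that $\PP(X_e\geq T_e)$ and $\PP(Y_e\geq T_e)$ are at most $N^{-50}$. Since $(1+M_e)^2\leq2\sigma_e^2+1$, on the retained cells
\begin{equation}\label{size}
v_iv_jT_e^2\ll\ell^2(s_e+t^{-2})\ll\ell^2/t_0^2 .
\end{equation}
For an integer matrix $A\geq0$ define, on the retained cells,
\[
\Phi(A)_e=\lambda_e\sqrt{v_iv_j}\,\big(A_e\wedge T_e-\E[Y_e\wedge T_e]\big),\qquad W=\Phi(Y),
\]
where $\lambda_e$ is chosen so that $W_e$ has variance $s_e$. By lack of memory, $\E(Y_e-T_e)_+^2\leq2\sigma_e^2N^{-50}$ and $\E(Y_e-T_e)_+\leq N^{-49}$. Hence $\lambda_e=1+O(N^{-24})$, and
\begin{equation}\label{tiny}
\|\Phi(A)-(\widetilde{A\wedge T}-\widetilde M)\|\ll N^{-10}.
\end{equation}
The entries of $W$ are independent and centered. By \eqref{size}, both $|W_e|$ and $\sqrt{v_iv_j}T_e$ are at most $\beta:=K\ell/t_0$. By the choice of $K_1$, the number $\beta$ is smaller than any fixed power of $\eps/\ell$ that we need.

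\begin{Lemma}[Coupling]\label{coupling}
Let $G\geq1$, and let $X'$ be a random matrix with $\KL(X'_R\|Y_R)\leq G\ell(k+\Gamma)$ for every rectangle $R$ with $k$ lines. There is a coupling of $X'$ and $Y$ such that, with probability at least $0.95$,
\[
\cN(\Phi(X')-W,\eta/2)\leq G\cdot O^*(\cE).
\]
\end{Lemma}
\begin{proof}
Order the retained cells shell by shell. Let $\mu_e$ be the conditional law of $X'_e$ given the earlier entries of $X'$. Put $\gamma_e=\Geom(M_e)$ and $h_e=\KL(\mu_e\|\gamma_e)$. Given the past, sample $(X'_e,Y_e)$ from a maximal coupling of $\mu_e$ and $\gamma_e$. The other cells are sampled afterwards. Both matrices then have the correct law, and the chain rule gives $\sum_{R_q}\E h_e=\KL(X'_{R_q}\|Y_{R_q})$. Put $\chi_e=v_iv_jT_e^2h_e$. By \eqref{size} and \eqref{shells},
\begin{equation}\label{chi}
\sum_e\E\chi_e\ll G\ell^2\Big(\sum_q\bar s_q\ell(k_q+\Gamma)+\frac{\ell(m+n+\Gamma)}{t^2}\Big)=G\cdot O^*(\cE).
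\end{equation}

Let $U_e=\sqrt{v_iv_j}(X'_e\wedge T_e-Y_e\wedge T_e)$, and let $\E_e$ denote expectation given the past. The function $f(u)=u\wedge T_e-M_e$ satisfies $|f|\leq T_e$ and $\sum f^2\gamma_e\leq\sigma_e^2$. Pinsker's inequality gives $(\E_eU_e)^2\leq2\chi_e$. Next,
\[
|\mu_e-\gamma_e|\leq2\sqrt{\gamma_e}\,|\sqrt{\mu_e}-\sqrt{\gamma_e}|+(\sqrt{\mu_e}-\sqrt{\gamma_e})^2,\qquad\sum(\sqrt{\mu_e}-\sqrt{\gamma_e})^2\leq h_e.
\]
Since the coupling is maximal, these bounds and Cauchy--Schwarz give
\[
\E_eU_e^2\leq2v_iv_j\sum f^2|\mu_e-\gamma_e|\leq4\sqrt{s_e\chi_e}+2\chi_e.
\]

Call $e$ \emph{good} if $\chi_e\leq\beta^4s_e$. This event is determined by the past. We have $\E_eU_e^2\leq6\beta^2s_e$ for good cells and $\E_eU_e^2\leq6\chi_e/\beta^2$ for the others. Write $U=U'+U''$, where $U'_e=U_e-\E_eU_e$ on good cells and $U'_e=0$ elsewhere. By \eqref{chi}, $\E\|U''\|_{\HS}^2\leq G\cdot O^*(\cE)$. So Markov's inequality gives $\cN(U'',\eta/4)\leq G\cdot O^*(\cE)$ with probability $0.99$.

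The matrix $U'$ is the final value of a matrix martingale with increments of norm at most $2\beta$. The line sums of $s$ are at most $1$, so its predictable row and column variations are at most $6\beta^2$. The matrix Freedman inequality \cite{Tropp} bounds $\PP(\|U'\|\geq u)$ by $(m+n)\exp(-u^2/(12\beta^2+4\beta u/3))$. Hence $\|U'\|\leq K\beta\ell\leq\eta/8$ with probability $0.99$. Finally, $\|\Phi(X')-W-U\|\ll N^{-10}$ by \eqref{tiny}.
\end{proof}

\section{Counting Singular Values.}
We keep the notation of Section 3 and put
\[
H=\cH(W),\qquad F(u)=n_+(H-\Delta-u).
\]
The entries of $\Delta$ can be very small on heavy lines. So an error of small norm cannot simply be absorbed by a small multiple of $\Delta$. The next lemma shows that a lower bound on $H^2+\Delta$ is enough.

\begin{Lemma}[Stability of Inertia]\label{stability}
Suppose that $H^2+\Delta$ has at most $k$ eigenvalues below $c_0$. Let $E_1,E_2$ be symmetric matrices of norm at most $\eps c_0/100$, and let $0\leq\theta\leq1$. Then
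\[
n_+(H+E_2-(\theta+\eps)\Delta)\leq n_+(H+E_1-\theta\Delta)+k.
\]
\end{Lemma}
\begin{proof}
Let $\Pi$ be the spectral projection of $H^2+\Delta$ below $c_0$, and let $\Delta'=\Delta+\Pi$. Then $0\leq\Delta'\leq2$ and $H^2+\Delta'\geq c_0$. Since $\Pi\geq0$ has rank at most $k$, it suffices to show that $n_+$ does not increase along the path
\[
H_s=H+(1-s)E_1+sE_2-(\theta+s\eps)\Delta',\qquad0\leq s\leq1.
\]
If $\psi$ is a unit vector in the kernel of $H_s$, then $\|H\psi\|^2\leq c_0/2+16\langle\psi,\Delta'\psi\rangle$. Together with $H^2+\Delta'\geq c_0$, this gives $\langle\psi,\Delta'\psi\rangle\geq c_0/34$. Therefore
\[
\langle\psi,\tfrac d{ds}H_s\psi\rangle\leq\eps c_0/50-\eps c_0/34<0.
\]
By Rellich's theorem, the eigenvalues and eigenvectors of $H_s$ can be chosen analytic in $s$. Each eigenvalue has negative derivative at each of its zeros, so a non-positive eigenvalue cannot become positive.
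\end{proof}

\begin{Lemma}[Heavy Lines]\label{heavy}
With probability at least $0.9$, the matrix $H^2+\Delta$ has at most $K\eps F(2\eta)+O^*(\cE)$ eigenvalues below $c_0$.
\end{Lemma}
\begin{proof}
The matrix $H^2+\Delta$ is block diagonal, and by symmetry it suffices to treat the column block, with probability $0.95$. The discarded rows carry total $s$-mass $O(\ell\rho)$. So all but $O^*(\cE)$ of the retained heavy columns have $s$-sum at least $1-\eps$ over the retained rows. Let $Q$ be the submatrix of $W$ formed by the columns that do, and let $h$ be their number.

We claim that with probability at least $0.99$, for both $\delta=\eps$ and $\delta=1/16$,
\begin{equation}\label{small}
Q^TQ\text{ has at most }8\delta h\text{ eigenvalues in }[0,\delta^2].
\end{equation}
Assume $h\geq1$. Put $P=\delta^2(QQ^T+\delta^2)^{-1}$ and $\bar P=\delta^2(Q^TQ+\delta^2)^{-1}$. Let $P^{(j)}$ be defined like $P$ with the column $y_j$ removed from $Q$, and $\bar P^{(i)}$ like $\bar P$ with the row $x_i$ removed. The Schur complement formula gives
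\[
\bar P_{jj}=\frac{\delta^2}{\delta^2+y_j^TP^{(j)}y_j},\qquad P_{ii}=\frac{\delta^2}{\delta^2+x_i^T\bar P^{(i)}x_i}.
\]
The matrix $P^{(j)}$ is independent of $y_j$ and lies between $0$ and the identity. Talagrand's inequality for convex Lipschitz functions \cite[Theorem 2.1.13]{Tao}, applied to $\|(P^{(j)})^{1/2}y_j\|$, gives
\[
y_j^TP^{(j)}y_j=\sum_is_{ij}P^{(j)}_{ii}+O(\beta\sqrt\ell)
\]
with probability $1-N^{-10}$. The analogous statement holds for rows. Assume that all these estimates hold, and put $\xi=\max_j\bar P_{jj}$.

The matrix $\bar P^{(i)}-\bar P$ is positive semidefinite, of rank at most one and of norm at most one. Also $s_{ij}\leq\beta^2$. So $x_i^T\bar P^{(i)}x_i\leq\xi+\beta^2+O(\beta\sqrt\ell)\leq\xi+\delta^2$, and thus $P_{ii}\geq\delta^2/(2\delta^2+\xi)$ for all $i$. Since $P^{(j)}\geq P$ and the column sums are at least $1-\delta$, the formula for $\bar P_{jj}$ now yields
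\[
\frac1\xi\geq\frac12+\frac{1-\delta}{2\delta^2+\xi}.
\]
This implies $\xi^2-2\delta\xi-4\delta^2\leq0$, so $\xi\leq4\delta$. The number of eigenvalues in \eqref{small} is at most $2\Tr\bar P\leq8\delta h$, as claimed.

Taking $\delta=1/16$ in \eqref{small} and using $\Delta\leq\kappa$, we get
\begin{equation}\label{h}
F(2\eta)\geq\cN(W,\kappa+2\eta)\geq\cN(Q,1/16)\geq h/2.
\end{equation}

Let $Q'$ consist of the light columns of $W$. By independence,
\[
\E\|Q'^TQ\|_{\HS}^2=\sum_{j\in Q}\sum_i s_{ij}\sum_{j'\in Q'}s_{ij'}\leq h.
\]
So $\cN(Q'^TQ,1/\eps)\leq100\eps^2h$ with probability $0.99$. Combining this with \eqref{small} for $\delta=\eps$, we find a subspace of $\mathbb R^h$ of codimension $O(\eps h)$ on which $\|Q\psi\|\geq\eps\|\psi\|$ and $\|Q'^TQ\psi\|\leq\|\psi\|/\eps$. Take $\psi$ in this subspace and any vector $\psi'$ on the light columns, and put zero on the other columns. With $\theta=\kappa\eps^4/4$, the quadratic form of $W^TW+\Delta$ at this vector is at least
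\begin{align*}
\theta\|Q\psi+Q'\psi'\|^2+\kappa\|\psi'\|^2
&\geq\theta\eps^2\|\psi\|^2-\frac{2\theta}\eps\|\psi\|\|\psi'\|+\kappa\|\psi'\|^2\\
&\geq\frac{\theta\eps^2}2\|\psi\|^2+\frac\kappa2\|\psi'\|^2\geq c_0(\|\psi\|^2+\|\psi'\|^2).
\end{align*}
These vectors form a subspace of codimension $O(\eps h)+O^*(\cE)$. The lemma follows from \eqref{h}.
\end{proof}

To bring in the Dyson equation, let $(\mathfrak s_e)$ be a free semicircular family in a von Neumann algebra with trace $\tau$, and let $E_e$ be the matrix unit at the cell $e$. For a variance profile $S$ put
\[
\mathbf H(S)=\sum_e\sqrt{S_e}\;\cH(E_e)\otimes\mathfrak s_e.
\]
The spectral measure of $\mathbf H(S)$ under $\Tr\otimes\tau$ is the measure $\nu$ given by \eqref{dyson}, and $\|\mathbf H(S)\|^2$ is at most four times the largest line sum of $S$; see \cite{HRS,BBvH}. For such operators, $n_+$ denotes the trace of the spectral projection on $(0,\infty)$. By the min--max principle in a finite von Neumann algebra, $n_+$ is invariant under congruence, and deleting a coordinate changes it by at most $1$. Let $H_{\rm f}=\mathbf H(s)$ on the retained lines. As in \eqref{inertia},
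\begin{equation}\label{freeinertia}
\cN_M(t)=F_{\rm f}+O^*(\cE),\qquad\text{where }F_{\rm f}:=n_+(H_{\rm f}-\Delta).
\end{equation}

We use the following special case of two comparison theorems. The first passes from $H$ to a Gaussian matrix, and the second from that matrix to $H_{\rm f}$. Here $\tr$ is the normalized trace.

\begin{Th}[{\cite[Theorem 6.8]{BvH} and \cite[Theorem 6.1]{BBvH}}]\label{free}
Let $W$ have independent centered entries bounded by $\beta\leq1$, and suppose that its variance profile $s$ has line sums at most $1$. For every deterministic symmetric matrix $D$ and every integer $p\geq1$,
\[
\Big|\big[\E\tr(1+(\cH(W)-D)^2)^{-p}\big]^{\frac1{2p}}-\big[(\tr\otimes\tau)(1+(\mathbf H(s)-D)^2)^{-p}\big]^{\frac1{2p}}\Big|\ll p^3\beta.
\]
\end{Th}

\begin{Lemma}\label{count}
With probability at least $0.9$,
\[
F(2\eta)\leq(1+\eps)\cN_M(t)+O^*(\cE),\qquad F(-2\eta)\geq(1-\eps)\cN_M(t)-O^*(\cE).
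\]
\end{Lemma}
\begin{proof}
Let $p=\lceil K\ell/\eta^2\rceil$, and let $\varphi$ be the probability density proportional to $(1+x^2)^{-p}$. For large $K$ its mass outside $[-\eta/2,\eta/2]$ is at most $N^{-10}$. Apply Theorem \ref{free} with $D=\Delta+u$, where $|u|\leq\ell$. Since $\|H_{\rm f}-\Delta\|\leq3$, the second term in that theorem is at least $1/(\ell+4)$. Raising to the power $2p$, we find
\[
\frac{\E\Tr\varphi(H-\Delta-u)}{(\Tr\otimes\tau)\varphi(H_{\rm f}-\Delta-u)}=(1+O(\ell p^3\beta))^{2p}\in[1-\eps,1+\eps].
\]
The same bound holds for the functions $\psi_\pm(x)=\int_{\pm\eta/2}^\ell\varphi(x-u)\,du$, by integration. Up to errors $N^{-10}$, they satisfy
\[
\mathbf 1_{\eta<x\leq\ell-1}\leq\psi_+(x)\leq\mathbf 1_{x>0},\qquad
\mathbf 1_{0<x\leq\ell-1}\leq\psi_-(x)\leq\mathbf 1_{x>-\eta}.
\]
By the matrix Freedman inequality, $\|H\|\leq K(\sqrt\ell+\beta\ell)\leq\ell-2$ with probability $1-N^{-10}$. Hence
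\begin{equation}\label{expect}
\E F(\eta)\leq(1+\eps)F_{\rm f}+1,\qquad\E F(-\eta)\geq(1-\eps)F_{\rm f}-1.
\end{equation}

Since $0\leq F\leq2N$, the event $\{F(\eta)\leq\E F(\eta)+1\}$ has probability at least $1/(2N+1)$. Let $X'$ have the law of $Y$ conditioned on this event. Then $\KL(X'\|Y)\leq\ell$, so Lemma \ref{coupling} applies with $G=1$. It shows that, with probability $0.95$,
\[
F(2\eta)\leq n_+(\cH(\Phi(X'))-\Delta-\eta)+O^*(\cE)\leq\E F(\eta)+O^*(\cE).
\]
Conditioning on $\{F(-\eta)\geq\E F(-\eta)-1\}$ gives in the same way $F(-2\eta)\geq\E F(-\eta)-O^*(\cE)$ with probability $0.95$. Now use \eqref{expect} and \eqref{freeinertia}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $A$ be $X$ or $X-M$, and put $\alpha=(\eps/\ell)^3$. We claim that, for our fixed $t$ and with suitable absolute constants, the inequalities
\begin{equation}\label{fixed}
\begin{split}
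\cN(A^\omega,(1+\eps)t)&\leq(1+K\eps)\cN_M(t)+O^*(\cE),\\
\cN(A^\omega,(1-\eps)t)&\geq(1-K\eps)\cN_M(t)-O^*(\cE)
\end{split}
\end{equation}
hold with probability at least $1-\alpha$.

It suffices to show that every event of probability at least $\alpha$ contains an outcome satisfying \eqref{fixed}. Let $X'$ be $X$ conditioned on such an event, and let $A'$ be $X'$ or $X'-M$ accordingly. Let $f$ be the likelihood ratio of $X_R$ to $Y_R$. Since $\E(\log f(X_R))_-\leq1$,
\[
\KL(X'_R\|Y_R)\leq\log\frac1\alpha+\frac1\alpha\E(\log f(X_R))_+\leq\frac{\KL(X_R\|Y_R)+2}\alpha .
\]
So Lemma \ref{coupling} applies with $G=3/\alpha$. Also, $X'_e\leq T_e$ for all $e$ with probability at least $1-N^{-40}$. Hence there is an outcome on which this holds together with the conclusions of Lemmas \ref{coupling}, \ref{heavy} and \ref{count}.

On this outcome, \eqref{tiny} and Lemma \ref{mean} show that $\cH(\widetilde{A'})$ is the sum of $H$, a symmetric matrix $E$ with $\|E\|\leq\eta$, and a symmetric matrix of rank $O^*(\cE)$. The hypothesis of Lemma \ref{stability} holds with some $k\leq K\eps\cN_M(t)+O^*(\cE)$. Since $2\eta\leq\eps c_0/100$, that lemma gives
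\[
n_+(H+E-(1+\eps)\Delta)\leq F(2\eta)+k,\qquad n_+(H+E-(1-\eps)\Delta)\geq F(-2\eta)-k.
\]
Together with \eqref{inertia} and Lemma \ref{count}, this is \eqref{fixed}.

Apply the claim at the $O(\ell/\eps)$ points $t_0(1+\eps)^j\leq N^3$, for both choices of $A$. The total failure probability is at most $\eps$. Between these points, monotonicity in $t$ gives \eqref{law} with $K\eps$ in place of $\eps$. For $t\leq2t_0$ the bounds are trivial once $L\geq4t_0^2$. For $t\geq3N^{3/2}$ we have $\cN_M(t)=0$, so the bound at the last grid point covers all larger $t$. Replacing $\eps$ by $\eps/K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Corollary \ref{entropy} and Lemma \ref{tails}, the uniform table is $(\E X,0)$-geometric. After the deletion in Lemma \ref{tails}, the remaining subtable is geometric with $M$ the restriction of $Z$ and with $\Gamma=m+n$; in Definition \ref{geometric}(3) take $z'=Z_R$. The deletion changes $\cN(A,t)$ and $\cN_Z(t)$ by $O(\ell^{3/2}\sqrt{m+n})$. In both cases $Y$ is geometric with the same parameters. Now apply Theorem \ref{general}. This also proves Remark \ref{weights}.
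\end{proof}

\section{Empirical Singular Value Distribution.}
We first identify the limit of the typical table.

\begin{Lemma}\label{kernel}
Under the assumptions of Theorem \ref{bulk}, system \eqref{kkt} has a unique solution $z$. Every subsequence has a further subsequence along which $z_{\lceil nx\rceil,\lceil ny\rceil}\to z(x,y)$ almost everywhere. Moreover $z(x,y)\leq r(x)/y$.
\end{Lemma}
\begin{proof}
Normalize the potentials of $Z$ by $a_1=b_1>0$. They are non-decreasing. Since $r_i/n\leq\zeta(a_i)$, we have $0<a_i\leq\log(1+n/r_i)$, and likewise for $b_j$. By Helly's theorem, along a subsequence $a_{\lceil nx\rceil}\to a(x)$ and $b_{\lceil ny\rceil}\to b(y)$ almost everywhere, with finite limits.

Monotonicity gives $z_{ij}\leq r_i/j$. So $z=\zeta(a+b)$ is finite, and $z(x,y)\leq r(x)/y$. Fatou's lemma gives the inequalities in \eqref{kkt}. Where $a(x)>0$, the corresponding rows of $Z$ are uniformly bounded, so dominated convergence gives equality. The same holds for columns.

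For uniqueness, take two solutions $z,z'$, with row integrals $\bar r,\bar r'$ and column integrals $\bar c,\bar c'$. Where $a>0$ we have $r=\bar r\leq\zeta(a)\leq1/a$. So $ar$, $a'r$, $bc$ and $b'c$ are all at most $1$, and the integrals below converge absolutely:
\[
\iint(z-z')\big((a+b)-(a'+b')\big)=\int(\bar r-\bar r')(a-a')+\int(\bar c-\bar c')(b-b').
\]
If $a(x)>a'(x)$, then $\bar r(x)=r(x)\geq\bar r'(x)$. By this and the symmetric statements, the right side is non-negative. Since $\zeta$ is strictly decreasing, the integrand on the left is negative wherever $z\neq z'$. Hence $z=z'$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bulk}]
Part (1) and the boundedness of $w_u$ follow from Lemma \ref{kernel}. Let $\mu_n$ be the probability measure on $[0,\infty)$ with $\mu_n((t,\infty))=\cN_Z(t\sqrt n)/n$. Define $\mu_{n,u}$ in the same way, after setting the variances in the first $\lfloor un\rfloor$ rows and columns to zero. The Kolmogorov distance between $\mu_n$ and $\mu_{n,u}$ is at most $2u$.

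For fixed $u$, the remaining variances are uniformly bounded, because $z_{ij}\leq r_i/j$. So the measures $\mu_{n,u}$ have uniformly bounded support. Expanding \eqref{dyson} at infinity expresses their even moments as the sums over plane trees given in the introduction. By Lemma \ref{kernel} and dominated convergence, $\mu_{n,u}\to\mu_{w_u}$. It follows that the measures $\mu_{w_u}$ are Cauchy in Kolmogorov distance as $u\downarrow0$. Their limit $\mu$ is a probability measure, and $\mu_n\to\mu$ weakly.

Apply the second case of Theorem \ref{main} with $\eps=1/\log n$. For fixed $t>0$ we have $L\cE(t\sqrt n)=n^{1/2+o(1)}$. So $\cN(X,t\sqrt n)/n\to\mu((t,\infty))$ in probability at every continuity point. By the first case, both $X$ and $X-\E X$ satisfy \eqref{law} with the same function $\cN_{\E X}$. Therefore they have the same limit.
\end{proof}

\section{Two Different Margins.}
In this section constants may depend on $B,C,\delta$ and $E$. Let $M=\E X$ if $B\neq B_c$, and $M=Z$ if $B=B_c$. By symmetry $M$ takes three values: $M_2$ on the $k\times k$ corner, $M_1$ on the two $k\times n$ strips, and $M_0$ on the $n\times n$ block.

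\begin{Lemma}\label{means}
We have $M_0\to C$ and $M_1\to C_1$. If $B<B_c$, then $M_2$ converges to a finite positive limit. If $B=B_c$, then $M_2\sim\sigma_1\sqrt{n/(2k)}$. If $B>B_c$, then $M_2\sim C(B-B_c)n/k$.
\end{Lemma}
\begin{proof}
The margins give
\begin{equation}\label{margins}
kM_1+nM_0=\lfloor Cn\rfloor,\qquad kM_2+nM_1=\lfloor BCn\rfloor .
\end{equation}
So $M_1\leq BC$ and $M_0=C+O(k/n)$. Put $q(u)=u/(1+u)$, so that $q(\zeta(\theta))=\mathrm e^{-\theta}$. We claim that
\begin{equation}\label{cross}
q(M_2)q(M_0)-q(M_1)^2\to0.
\end{equation}
For $M=Z$ this expression is zero. For $M=\E X$, apply Corollary \ref{entropy}(1) to a rectangle made of the $k$ large lines and $k$ small lines on each side. Split it into $k^2$ submatrices of size $2\times2$, each with one large and one small line on each side. On one of them, $\sum d(M_e,z'_e)\leq4\ell/k\to0$. Pinsker's inequality gives $q(M_e)-q(z'_e)\to0$ in its four cells. Since $q(z'_{ij})=\mathrm e^{-a_i-b_j}$, the claim follows.

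We have $q(B_cC)^2=q(C)$. If $M_1\to u$ along a subsequence, \eqref{cross} shows that $u\leq B_cC$, with equality exactly when $M_2\to\infty$. If $u<BC$, then $M_2\to\infty$ by \eqref{margins}. Hence $u=C_1$. The assertions for $B\neq B_c$ now follow from \eqref{margins} and \eqref{cross}.

Let $B=B_c$, so that $M_2\to\infty$. With $\theta(u)=\log(1+1/u)$ we have exactly $\theta(M_2)=2\theta(M_1)-\theta(M_0)$. Expand this identity using $2\theta(C_1)=\theta(C)$, $\theta'(C_1)=-1/\sigma_1^2$ and $M_1=C_1-kM_2/n+O(1/n)$. We get
\[
\frac{1+o(1)}{M_2}=\Big(\frac2{\sigma_1^2}+o(1)\Big)\frac{kM_2}n+O(k/n),
\]
which gives the remaining assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Apply Theorem \ref{main} with $\eps=1/\log n$. At levels $t$ of order at least $\sqrt n$, the error $L\cE(t)$ is polylogarithmic if $B\neq B_c$, and is $n^{1/2+o(1)}$ if $B=B_c$. In each case of the theorem it is $o(k)$. The claimed limits are continuous at the levels considered. So it suffices to prove them for
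\[
V:=Y-M=\begin{pmatrix}V_2&V_1\\V_1'&V_0\end{pmatrix}.
\]
Within each block the entries are independent, identically distributed and centered, and after standardization they have uniformly exponential tails. By classical results \cite{Tao}, $\|V_0\|/\sqrt n\to2\sigma_0$ in probability, and the singular values of $V_0$ and $V_2$ obey the quarter-circle law.

With probability tending to one, $G=(E-\cH(V_0)/\sqrt n)^{-1}$ is positive definite with bounded norm. Both of its diagonal blocks have normalized trace $g(E)+o(1)$. Let $J$ be the $2n\times2k$ block of $\cH(V)$ that joins the small lines to the large lines. Taking a Schur complement gives
\[
\cN(V,E\sqrt n)=n_+\Big(\frac{\cH(V_2)}{\sqrt n}-E+\frac1nJ^TGJ\Big).
\]
The columns of $J$ are independent of each other and of $G$. Each has $n$ independent centered entries of variance $\sigma_1^2+o(1)$, placed in one of the two halves of its coordinates. Given $G$, the matrix $J^TGJ/n$ therefore has mean within $o(1)$ in norm of $\sigma_1^2g(E)$ times the identity, and its entries have variance $O(1/n)$. Its fluctuation has squared Hilbert--Schmidt norm $O(k^2/n)=o(k)$ in probability. So the fluctuation has only $o(k)$ singular values above any fixed positive number.

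Put $\vartheta_n^2=M_2(1+M_2)k/n$. The eigenvalue distribution of $\cH(V_2)/(\vartheta_n\sqrt n)$ tends to the law of $\mathsf S$. By Lemma \ref{means}, $\vartheta_n$ tends to $0$, $\sigma_1/\sqrt2$ or $\infty$, according as $B<B_c$, $B=B_c$ or $B>B_c$. Consequently $\cN(V,E\sqrt n)/k$ tends in probability to
\[
2\cdot\mathbf 1_{\phi(E)<0},\qquad2\,\PP\big(\sigma_1\mathsf S/\sqrt2>\phi(E)\big),\qquad1,
\]
respectively, provided that $\phi(E)\neq0$ in the first case.

The function $\phi$ is strictly increasing, with $\phi(2\sigma_0)=2\sigma_0-\sigma_1^2/\sigma_0$. If $B\leq B_*$, then $\sigma_1^2\leq2\sigma_0^2$, and $\phi$ is positive on $(2\sigma_0,\infty)$. If $B>B_*$, the relation $\sigma_0^2g^2-Eg+1=0$ shows that its zero is $E_*$. This proves (1)--(4).

Finally, let $B>B_c$. The blocks other than $V_2$ have norm $O(\sqrt n)=o(n/\sqrt k)$ with probability tending to one. By Lemma \ref{means}, the singular values of $V_2$ divided by $C(B-B_c)n/\sqrt k$ have the limiting law of $|\mathsf S|$. This proves the last assertion.
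\end{proof}

\end{document}
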